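# Random Planted Forests: A Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hiabu, Mammen and Meyer bound the $L_1$ error of an idealized random planted forest and deduce nearly optimal rates for interaction order $r\le2$. We give a short proof of a corrected form of their theorem. A correction is unavoidable, because the printed bound omits a first order bias term and is false already in one dimension. We identify this term and show that the remaining error satisfies a sharper bound than the one claimed. For additive models we use only part of the original conditions. For $r\ge2$ we also assume that the leaves form a fixed grid during the last iterations, and we show by example that this assumption cannot simply be dropped. The proof treats one tree at a time by duality. For randomly shifted grids it gives the optimal rate, without a logarithmic factor, for $r\le3$.

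## 1 Introduction

A regression tree fits a step function, so its bias is proportional to the width of its leaves. Averaging trees can remove the leading part of this bias. Structured models offer a different gain: they replace the number of covariates in the convergence rate by the number of covariates that interact.

**Condition 1 (BI($r$)).** The regression function has the form $m^0(x)=\sum_{t\in T}m^0_t(x_t)$, where $T=\{t\subseteq\{1,\dots,d\}:|t|\le r\}$ and $x_t=(x_k)_{k\in t}$.

The random planted forest of Hiabu, Mammen and Meyer (2020), henceforth HMM, aims at both gains. Their main result, Theorem 4.2, concerns an idealized forest $\widehat m$ whose trees are grown for $S$ steps. It asserts that, with probability tending to one,
$$\|\widehat m-m^0\|_1\le C\big(\delta_{1,n}^2+\delta_{1,n}\delta_{2,n}+\delta_{3,n}^2+\delta_{4,n}+\sqrt{S/n}\big).\tag{1}$$
Here $\delta_{1,n}$ measures the width of the leaves. The other three sequences measure the errors of histograms of the covariates.

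As stated, this is false. The hypotheses allow all trees to be the same regressogram on a uniform design, and then the error is of order $\delta_{1,n}$ (Appendix B.1). We prove instead that
$$\|\widehat m-m^0-B_n\|_1\le C\big(\delta_{1,n}^2+\sqrt{S/n}\big),\qquad B_n(x)=\nabla m^0(x)\cdot(\bar c(x)-x),$$
where $\bar c(x)$ is the midpoint of the cell containing $x$, averaged over the trees.

We follow HMM in first comparing a tree with a least squares fit. Their argument uses population backfitting operators and theorems on angles between subspaces. It then expands a system of random integral equations, averages it over the trees and inverts it. We need none of these steps. Our comparison takes place in $\mathbb R^n$. We then write the $L_1$ distance between the least squares fit and the cell averages of $m^0$ as an inner product with one bounded step function. This distance is of second order for each single tree, so the triangle inequality takes care of the forest. The only outside results in the proof are the maximal inequality for Vapnik–Chervonenkis (VC) classes and the Efron–Stein inequality.

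Several ingredients have precedents. The term $B_n$ is the finite forest version of the leading bias term found by Arlot and Genuer (2014, Proposition 3) for purely random forests; see also Scott (1985) and Mourtada, Gaïffas and Scornet (2020). Lemma 3.3 is in the style of Stone (1994) and Huang (1998). The induction in Lemma 3.4 is familiar from work on unrestricted products of projections (Amemiya and Ando, 1965; Bauschke, 1995; Güntürk and Thao, 2019). Huang (2003) controls bias through sup-norm stability of projections, and our duality step resembles the Aubin–Nitsche argument for finite elements. Lugosi and Nobel (1996) treat data-dependent partitions by uniform bounds.

In summary, for $r=1$ we obtain (1) in every case in which it is true under the conditions of HMM. For $r\ge2$ the same holds under an additional grid condition.

## 2 Random Planted Forests

### 2.1 Notation on Trees

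Fix $1\le r\le d$. A *leaf of type* $t\in T$ is a set $\{x\in(0,1]^d:a_k<x_k\le b_k\text{ for }k\in t\}$. After step $s$, a planted tree has, for each $t\in T$, a partition of $(0,1]^d$ into leaves of type $t$. Let $\mathcal G_t^s$ be the space of functions that are constant on these leaves.

We write $|\mathcal I|$ for the volume of a set $\mathcal I$ and $|\mathcal I|_n$ for the fraction of design points in it. If $x$ lies in the leaves $\mathcal I,\mathcal I'$ of types $t,t'$ after step $s$, put
$$\widehat p^{\,s}_{t,t'}(x)=\frac{|\mathcal I\cap\mathcal I'|_n}{|\mathcal I\cap\mathcal I'|},\qquad \widehat p^{\,s}_t=\widehat p^{\,s}_{t,t},\qquad \widehat q^{\,s}_{t,t'}=\frac{\widehat p^{\,s}_{t,t'}}{\widehat p^{\,s}_t}.$$

### 2.2 Setup

We observe $Y_i=m^0(X_i)+\varepsilon_i$, $i=1,\dots,n$, where $X_i$ has law $P$ on $(0,1]^d$ and $m^0$ satisfies Condition 1. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2(P)$, and $\|\cdot\|_1$ refers to $L_1(P)$. The $L_2$ norm for Lebesgue measure is $\|\cdot\|_\lambda$. The empirical inner product $\langle f,g\rangle_n=n^{-1}\sum_if(X_i)g(X_i)$ and its norm $\|\cdot\|_n$ are also applied to the vectors $Y$ and $\varepsilon$.

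Let $\Pi_t^s$ map a data vector to the function in $\mathcal G^s_t$ given by its leaf averages. A tree starts with trivial partitions and the fit zero. In step $s=1,\dots,S$ a type $t_s$ is selected and some leaves of this type, possibly none, are split. Then the averaged residuals are added to the fit:
$$\widehat m^{s}=\widehat m^{s-1}+\Pi^s_{t_s}(Y-\widehat m^{s-1}).\tag{2}$$
This is the update described in Section 4 and Appendix B of HMM. As there, a finished tree has at most $CS$ leaves. The forest $\widehat m=V^{-1}\sum_{v=1}^V\widehat m^{S,v}$ is the average of $V$ trees. Both $S$ and $V$ may depend on $n$. Constants $C$ may change from place to place, but do not depend on $n$ or $v$.

## 3 Theoretical properties

### 3.1 Main results

We number the conditions as HMM do and abbreviate $\delta=\delta_{1,n}$. Conditions 3, 4, 5, 7a and G are required to hold simultaneously for all trees, with probability tending to one.

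**Condition 2.** The pairs $(X_i,\varepsilon_i)$ are i.i.d., and $P$ has a density $p$ bounded away from zero and infinity. The functions $m^0_t$ and the marginal densities $p_t$, $|t|\le2r$, are $C^2$ on the closed cube, and $Em^0_t(X_i)=0$. Given the design and the construction of the leaves, the errors are centred and uncorrelated, with bounded variance. Given the design, the constructions of the $V$ trees are i.i.d.

**Condition 3.** For a sufficiently large constant $C_3$ and some $C_3'$, put $J=\lceil C_3\log n\rceil$ and $J'=\lceil C_3'(\log n)^2\rceil$. The last $J'$ steps can be divided into $J$ consecutive blocks, in each of which every type is selected.

**Condition 4.** For $k\in t\in T$, let $w_{t,k}(x)$ be the $k$th side length of the final leaf of type $t$ containing $x$. Then $\|w_{t,k}\|_n\le\delta$, where $(\log n)^2\delta\to0$ and $n^R\delta\to\infty$ for some $R>0$.

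**Condition 5.** With $\tau=\delta(\log n)^{-2}$, for $t,t'\in T$ and $S-J'\le s\le S$,
$$\|\widehat q^{\,S}_{t,t'}-\widehat q^{\,s}_{t,t'}\|_\lambda\le\tau,\qquad\|\Pi^S_tY-\Pi^s_tY\|_\lambda\le\tau.$$

Of Conditions 6–8 in HMM we need only the first line of Condition 7.

**Condition 7a.** For $t,t'\in T$ we have $\sup|\widehat p^{\,S}_{t,t'}-p_{t\cup t'}|\le\eta_{2,n}$, where $\eta_{2,n}\to0$.

The last condition is not on their list. It is void for $r=1$.

**Condition G.** If $r\ge2$, no leaf is split after step $S-J'$, and every final leaf of type $t$ is an intersection of final leaves of the types $\{k\}$, $k\in t$.

This is a real restriction, and we do not claim that it is the weakest possible one. There are two reasons for it. First, HMM identify leaf averaging with integration against the kernels $\widehat q^{\,s}_{t,t'}$. If this identification is valid for all pairs of types from step $S-J'$ on, then Condition G holds. Second, without Condition G both theorems below fail for $r=2$, even under all the conditions of HMM. Both facts are proved in Appendix B.2.

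Our first result is the bound for single trees stated in Theorem 4.1 of HMM.

**Theorem 3.1.** *Under Conditions 2–5, 7a and G, each tree satisfies*
$$\|\widehat m^{S,v}-m^0\|=O_P\big(\delta+\sqrt{S/n}\big).$$

The final leaves of the types $\{1\},\dots,\{d\}$ cut the cube into a grid of *cells*. Let $c^v(x)$ be the midpoint of the cell of tree $v$ that contains $x$, and put
$$B_n(x)=\nabla m^0(x)\cdot\frac1V\sum_{v=1}^V\big(c^v(x)-x\big).$$

**Theorem 3.2.** *Under Conditions 2–5, 7a and G, with probability tending to one,*
$$\|\widehat m-m^0-B_n\|_1\le C\big(\delta^2+\sqrt{S/n}\big).$$
*In particular, (1) holds with $\|B_n\|_1$ added to its right side. It holds as printed if and only if $\|B_n\|_1$ itself satisfies a bound of the form (1).*

In the discussion after their theorem, HMM suppose informally that the distances from a point to the two ends of its leaf have about the same law. Such symmetry is what makes $B_n$ small, but their formal conditions record its effect only on the design histograms. Appendix A gives a forest with $\|B_n\|_1\le C\delta^2$ that attains the optimal rate for $r\le3$.

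About the errors, the proof of Theorem 3.2 uses only that the observations are i.i.d. with $E[\varepsilon_i|X_i]=0$ and $E\varepsilon_i^2<\infty$. The splits may therefore depend on the responses, provided the other conditions hold.

### 3.2 Proof of Theorem 3.1

We take $n$ large and work on the event where the conditions hold for all trees and $\|Y\|_n\le C$. Its probability tends to one. Fix a tree and write $\mathcal G_t=\mathcal G^S_t$, $\Pi_t=\Pi_t^S$ and $\mathcal G=\sum_{t\in T}\mathcal G_t$. The norms $\|\cdot\|$ and $\|\cdot\|_\lambda$ are equivalent by Condition 2.

Let $E_k$ denote Lebesgue integration over $x_k$. The *components* of $g\in\mathcal G$ are
$$g_u=\prod_{k\in u}(I-E_k)\prod_{k\notin u}E_k\,g,\qquad u\subseteq\{1,\dots,d\}.$$
They sum to $g$. The component $g_u$ depends only on $x_u$ and integrates to zero in each $x_k$, $k\in u$, so the components are orthogonal for Lebesgue measure.

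For $s\ge S-J'$ the leaves are products of one-dimensional leaves. Hence $\mathcal G^s_u\subseteq\mathcal G^s_t$ for $u\subseteq t$. Moreover, a function $g\in\mathcal G_t^s$ has $g_u\in\mathcal G^s_u$ for $u\subseteq t$, and $g_u=0$ otherwise.

**Lemma 3.3.** *For $g\in\mathcal G$ we have $\frac12\|g\|\le\|g\|_n\le2\|g\|$ and $\sum_t\|g_t\|_n\le C\|g\|_n$.*

**Proof.** Orthogonality gives $\sum_t\|g_t\|_\lambda\le C\|g\|$. The product $g_tg_{t'}$ is constant on intersections of leaves of types $t$ and $t'$. So by Condition 7a,
$$\big|\|g\|_n^2-\|g\|^2\big|=\Big|\sum_{t,t'}\int g_tg_{t'}\,(\widehat p^{\,S}_{t,t'}-p_{t\cup t'})\,dx\Big|\le C\eta_{2,n}\|g\|^2.$$
This proves the first claim. The second follows by applying the first to $g$ and to each $g_t$. $\square$

We may thus regard $\mathcal G$ as a subspace of $(\mathbb R^n,\|\cdot\|_n)$, and $\Pi^s_t$ as the orthogonal projection onto $\mathcal G_t^s$.

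**Lemma 3.4.** *There is $\gamma<1$, depending only on $d,r,p$, such that for every sequence $u_1,\dots,u_\ell$ in $T$ containing all types and every $f\in\mathcal G$,*
$$\|(I-\Pi_{u_\ell})\cdots(I-\Pi_{u_1})f\|_n\le\gamma\|f\|_n.$$

**Proof.** For $A\subseteq T$ let $\Pi[A]$ be the projection onto $\sum_{t\in A}\mathcal G_t$, and put $g=\Pi[A]f$. Every nonzero component of $g$ lies in some $\mathcal G_t$ with $t\in A$. Since $\|g\|_n^2=\sum_u\langle f,g_u\rangle_n$, Lemma 3.3 gives
$$\|\Pi[A]f\|_n\le C\sum_{t\in A}\|\Pi_tf\|_n.\tag{3}$$

Let $f^0=f$ and $f^j=(I-\Pi_{u_j})f^{j-1}$. By Pythagoras,
$$\Delta^2:=\|f\|_n^2-\|f^\ell\|_n^2=\sum_j\|\Pi_{u_j}f^{j-1}\|_n^2.$$
Suppose that the type $t$ first occurs at position $j$, and let $A=\{u_1,\dots,u_{j-1}\}$. The first $j-1$ factors fix $f-\Pi[A]f$ and have norm at most one, so $\|f-f^{j-1}\|_n\le2\|\Pi[A]f\|_n$. Therefore
$$\|\Pi_tf\|_n\le\Delta+C\sum_{t'\in A}\|\Pi_{t'}f\|_n.$$
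Induction over the $|T|$ first occurrences gives $\|\Pi_tf\|_n\le C\Delta$ for all $t$. Now (3) with $A=T$ gives $\|f\|_n\le C\Delta$, that is, $\|f^\ell\|_n^2\le(1-C^{-2})\|f\|^2_n$. $\square$

Let $\widetilde m=\Pi[T]Y$ be the least squares fit in $\mathcal G$. Lemma 4.7 of HMM bounds its distance from the tree by $C\delta$, which is too large for the forest theorem. We gain a second factor $\delta$ by using Condition 5 twice.

**Lemma 3.5.** $\|\widehat m^S-\widetilde m\|\le C\delta^2$.

**Proof.** Put $e^s=\widetilde m-\widehat m^s$. Since $\Pi^s_tY=\Pi^s_t\widetilde m$, the update (2) reads $e^s=(I-\Pi^s_{t_s})e^{s-1}$. Thus $\Pi^s_{t_s}e^s=0$, and $\|e^s\|_n$ is nonincreasing and at most $\|Y\|_n\le C$.

From now on let $s\ge S-J'$. The orthogonal projections $D^s_t=\Pi_t-\Pi^s_t$ satisfy
$$\|D^s_tY\|_n\le C\tau,\qquad\|D_t^sg\|_n\le C\tau\|g\|_n\quad(g\in\mathcal G_{t'},\ t'\ne t).\tag{4}$$
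Indeed, for $r\ge2$ they vanish. For $r=1$ the first bound is Condition 5. For the second, $t$ and $t'$ are disjoint, so $K^sg=\int\widehat q^{\,s}_{t,t'}\,g\,dx_{t'}$ lies in $\mathcal G^s_t$, and $K^Sg=\Pi_tg$. Hence $D_t^sg=(I-\Pi_t^s)(K^S-K^s)g$. Cauchy–Schwarz and Condition 5 give $\|(K^S-K^s)g\|_\lambda\le\tau\|g\|_\lambda$, which proves (4).

Since $D^s_t\Pi^s_t=0$, it follows that all the operators $D^s_t\Pi^s_{t'}$, and their adjoints $\Pi^s_{t'}D^s_t$, have norm at most $C\tau$. Also $D^s_t\widetilde m_t=D^s_tY-\sum_{t'\ne t}D^s_t\widetilde m_{t'}$ has norm at most $C\tau$. Now define
$$z^s=e^s-\sum_tD^s_t\widetilde m_t=\sum_t\Pi^s_t\widetilde m_t-\widehat m^s.$$
Then $\|z^s-e^s\|_n\le C\tau$ and $z^S=e^S$, and each component $z^s_u$ lies in $\mathcal G^s_u$.

Let $a<s\le b$ be a block from Condition 3. For $s$ in this block and $t=t_s$ we have $z^s-z^{s-1}\in\mathcal G_t$, so
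$$z^s=(I-\Pi_t)z^{s-1}+\Pi_tz^s.$$
Because $\Pi^s_te^s=0$, the last term equals
$$D_t^sz^s+\Pi^s_t(z^s-e^s)=\sum_u(D^s_t\Pi^s_u)z^s_u-\sum_u(\Pi^s_tD^s_u)(D^s_u\widetilde m_u).$$
Its norm is at most $C\tau(\|z^s\|_n+\tau)\le C\tau(\|z^a\|_n+\tau)$, where we used $\|e^s\|_n\le\|e^a\|_n$. Iterate over the block and apply Lemma 3.4. Since $J'\tau\le C\delta\to0$,
$$\|z^b\|_n\le\gamma\|z^a\|_n+CJ'\tau(\|z^a\|_n+\tau)\le\tfrac{1+\gamma}2\|z^a\|_n+C\delta^2.$$
After $J$ blocks we obtain $\|e^S\|_n\le C(\frac{1+\gamma}2)^J+C\delta^2$. For $C_3$ large, $(\frac{1+\gamma}2)^J\le n^{-2R}\le\delta^2$. Lemma 3.3 completes the proof. $\square$

Let $Q$ replace a function by its Lebesgue averages over the cells, and let $w(x)$ be the diameter of the cell containing $x$. Since the leaves are products, $Qm^0_t\in\mathcal G_t$, and so $Qm^0\in\mathcal G$. We have $w^2=\sum_kw_{\{k\},k}^2$ with $w_{\{k\},k}\in\mathcal G$. By Condition 4 and Lemma 3.3,
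$$\|w\|_n+\|w\|_\lambda\le C\delta.\tag{5}$$
Now $|m^0-Qm^0|\le Cw$ and $\widetilde m-Qm^0=\Pi[T](\varepsilon+m^0-Qm^0)$. Lemmas 3.3 and 3.5 therefore give
$$\|\widehat m^S-m^0\|\le C\delta+C\|\Pi[T]\varepsilon\|_n.$$
The projection has rank at most $CS$ and is determined by the design and the leaves. So $E\|\Pi[T]\varepsilon\|_n^2\le CS/n$ by Condition 2, and Theorem 3.1 follows. $\square$

### 3.3 Proof of Theorem 3.2

The first lemma provides the bounded test function.

**Lemma 3.6.** *Let $|\phi|\le1$, and let $\psi\in\mathcal G$ be defined by $\langle\psi,g\rangle_n=\langle\phi,g\rangle$ for all $g\in\mathcal G$. Then $|\psi_t|\le C$ for all $t\in T$.*

**Proof.** We show by induction on $|u|$ that for every final leaf $\mathcal I$ of type $u\in T$,
$$\int_{\mathcal I}\psi_t^2\,dx\le C|\mathcal I|\qquad\text{for all }t\in T.\tag{6}$$
The case $u=t$ is the claim.

Suppose first that $t\not\supseteq u$, which cannot happen for $u=\emptyset$. The mean of $\psi_t^2$ over $\mathcal I$ equals its mean over the leaf of type $u\cap t$ containing $\mathcal I$. So (6) holds by the induction hypothesis. By Condition 7a we also get $\|\mathbf 1_{\mathcal I}\psi_t\|_n^2=\int_{\mathcal I}\psi_t^2\,\widehat p^{\,S}_{t,u}\,dx\le C|\mathcal I|$.

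For the remaining types put $g=\mathbf 1_{\mathcal I}\sum_{t\supseteq u}\psi_t$. This function lies in $\mathcal G$, because $\mathbf 1_{\mathcal I}\psi_t\in\mathcal G_t$ for $t\supseteq u$. By Cauchy–Schwarz and Lemma 3.3,
$$\|g\|_n^2=\langle\mathbf 1_{\mathcal I}\phi,g\rangle-\sum_{t\not\supseteq u}\langle\mathbf 1_{\mathcal I}\psi_t,g\rangle_n\le C|\mathcal I|^{1/2}\|g\|_n.$$
Hence $\|g\|_\lambda^2\le C|\mathcal I|$. Two distinct types containing $u$ differ in a coordinate outside $u$. Integrating over that coordinate shows that the summands of $g$ are orthogonal for Lebesgue measure. This gives (6) for $t\supseteq u$. $\square$

The second lemma controls the sampling error uniformly over the possible leaves.

**Lemma 3.7.** *With probability tending to one, for all trees, all $t,t'\in T$ and all $g\in\mathcal G_t$, $g'\in\mathcal G_{t'}$ with $|g|,|g'|\le1$,*
$$|\langle g,Y\rangle_n-\langle g,m^0\rangle|+|\langle g,g'\rangle_n-\langle g,g'\rangle|\le C\sqrt{S/n}.$$

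**Proof.** The final leaves of one type form a grid with at most $L=\lceil CS\rceil$ boxes. Let $\mathcal A$ be the class of all sets $A\cap A'$, where each of $A,A'$ is a union of boxes of some grid with at most $L$ boxes. We can write $g=\int_0^1(\mathbf 1_{\{g>y\}}-\mathbf 1_{\{g<-y\}})\,dy$, and likewise for $g'$. It therefore suffices to bound
$$Z=\sup_{A\in\mathcal A}\Big|\frac1n\sum_i\xi_i\mathbf 1_A(X_i)-E\,\xi_1\mathbf 1_A(X_1)\Big|$$
for $\xi_i=Y_i$ and for $\xi_i=1$. Restricting to rational knots does not change $Z$, so we may take $\mathcal A$ countable.

Given $N$ points, the knots of such a grid can be placed among them in at most $\binom{N+L}{L}$ ways per coordinate. For $N=\kappa L$, the class $\mathcal A$ thus picks out at most
$$\Big[2^L\tbinom{N+L}{L}^d\Big]^2\le\big[4(e(\kappa+1))^{2d}\big]^L$$
subsets. This is less than $2^N$ for a large integer $\kappa=\kappa(d)$, so $\mathcal A$ has VC dimension at most $CS$.

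For a countable class of VC dimension at most $D$, where $D\ge1$, one has $EZ\le C(D\,E\xi_1^2/n)^{1/2}$ with a universal constant (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1, with envelope $|\xi|$). Hence $EZ\le C\sqrt{S/n}$.

Let $Z^{(i)}$ be $Z$ with observation $i$ replaced by an independent copy, so that $|Z-Z^{(i)}|\le(|\xi_i|+|\xi_i'|)/n$. The Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1) gives $\operatorname{Var}Z\le\frac12\sum_iE(Z-Z^{(i)})^2\le C/n$. Since $S\ge J'\to\infty$, Chebyshev's inequality finishes the proof. $\square$

We now prove the theorem. Fix a tree, put $f=\widetilde m-Qm^0\in\mathcal G$, and take $\psi$ from Lemma 3.6 with $\phi=\operatorname{sign}f$. The residual $Y-\widetilde m$ is empirically orthogonal to $\mathcal G$, so
$$\|f\|_1=\langle\psi,f\rangle_n=\langle\psi,Y-Qm^0\rangle_n\le\langle\psi,m^0-Qm^0\rangle+C\sqrt{S/n}.$$
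The last step is Lemma 3.7, applied to the bounded functions $\psi_t$ and $Qm^0_{t'}$.

On each cell, $m^0_{t'}-Qm^0_{t'}$ integrates to zero and $\psi_t\,Qp_{t\cup t'}$ is constant. As $m^0_{t'}$ and $p_{t\cup t'}$ are Lipschitz, (5) gives
$$\langle\psi_t,m^0_{t'}-Qm^0_{t'}\rangle=\int\psi_t\,(m^0_{t'}-Qm^0_{t'})\,(p_{t\cup t'}-Qp_{t\cup t'})\,dx\le C\|w\|_\lambda^2\le C\delta^2.$$
Summing over $t,t'$ shows that $\|\widetilde m-Qm^0\|_1\le C(\delta^2+\sqrt{S/n})$.

Finally, Taylor's formula at $x$, averaged over the cell containing $x$, gives
$$|Qm^0(x)-m^0(x)-\nabla m^0(x)\cdot(c^v(x)-x)|\le Cw(x)^2.$$
Together with (5) and Lemma 3.5, this yields
$$\int\big|\widehat m^{S,v}(x)-m^0(x)-\nabla m^0(x)\cdot(c^v(x)-x)\big|\,P(dx)\le C\big(\delta^2+\sqrt{S/n}\big).$$
The bound holds for all $v$ on one event of probability tending to one. Averaging over $v$ proves Theorem 3.2. $\square$

## A Example of a Forest with the Optimal Rate

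We use randomly shifted grids, as in the toy model of Arlot and Genuer (2014). Let the data satisfy Condition 2, and let $r\le3$, $h=n^{-1/(r+4)}$ and $V=n$. For each tree and each coordinate, draw an independent uniform $U\in(0,1)$ and take the knots $h(U+\mathbb Z)\cap[h,1-h]$. All resulting intervals have length between $h$ and $2h$. Grow the corresponding grid for each type, one split at a time. Then cycle through the types without splitting until step $S=\lceil2|T|h^{-r}\rceil$.

For large $n$, Conditions 3, 5 and G hold by construction, and Condition 4 holds with $\delta=2h$. The forest contains polynomially many nonempty intersections of two leaves of a tree. Each has volume at least $h^{2r}$, and $nh^{2r}\ge n^{1/7}$. Bernstein's inequality, a union bound and the uniform continuity of $p_{t\cup t'}$ give Condition 7a.

For $x_k\in[2h,1-2h]$, the variables $c^v_k(x)-x_k$, $v\le V$, are independent and uniform on $(-h/2,h/2)$. Elsewhere they are bounded by $h$. Hence $\|B_n\|_1\le Ch^2+O_P(hV^{-1/2})=Ch^2+o_P(h^2)$. By Theorem 3.2, with probability tending to one,
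$$\|\widehat m-m^0\|_1\le Cn^{-2/(r+4)}.$$
This is the optimal rate for twice differentiable functions of $r$ variables (Stone, 1982). For $r=1,2$ it gives the rates $n^{-2/5}$ and $n^{-1/3}$ that HMM announce up to logarithmic factors.

## B Why the Statement Has to Be Corrected

The conditions of HMM that we have not used require the following, with probability tending to one.

- **Condition 6:** $\|\widehat q^{\,S}_{t,t'}-p_{t\cup t'}/p_t\|_\lambda\le\delta_{2,n}=o((\log n)^{-2})$, and $\sup|\widehat p^{\,s}_t-p_t|\le\eta_{1,n}\to0$ for $s\in\{S-J'-1,S\}$.
- **The rest of Condition 7:** the functions $\widehat p^{\,S}_t-p_t$ and $p_t^{-1}\int(\widehat p^{\,S}_{t,t'}-p_{t\cup t'})\,m^0_{t'}\,dx_{t'\setminus t}$ have $L_2(P)$ norm at most $\delta_{3,n}\to0$.
- **Condition 8:** the averages of these functions over the trees have $L_1(P)$ norm at most $\delta_{4,n}\to0$.

HMM state the tree bound under Conditions 2–6. For $r=1$ our proof covers this version too, since Section 3.2 uses Condition 7a only in Lemma 3.3. There the terms with $t=t'$ are controlled by $\eta_{1,n}$. The other terms have disjoint $t,t'$, and are controlled by Cauchy–Schwarz and $\|\widehat p^{\,S}_{t,t'}-p_{t\cup t'}\|_\lambda\le C(\delta_{2,n}+\eta_{1,n})$.

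In both examples below the design is uniform, $\varepsilon_i=0$ and $m^0(x)=x_1-\frac12$. All trees follow the same deterministic construction, so Condition 2 holds for any $V$. Statements about the sample hold with probability tending to one.

### B.1 The Missing Bias Term

Let $d=r=1$, and let $1/h$ be a power of two with $h\asymp n^{-1/5}$. Alternate between the types $\emptyset$ and $\{1\}$. At each step of type $\{1\}$ halve a longest leaf, and stop when all leaves have length $h$. Then $S\asymp1/h$, and Conditions 3 and 4 hold with $\delta=h$.

By Bernstein's inequality, all histograms that occur are uniformly within $Ch^2\sqrt{\log n}$ of $1$. This gives the first part of Condition 5. It also gives Conditions 6–8, with all their sequences equal to $h^2\log n$. For $s\ge S-J'$, the function $\Pi^S_tY-\Pi^s_tY$ is bounded by $2h$ and supported on at most $J'$ intervals of length $2h$. Its squared norm is at most $8J'h^3\le\tau^2$, which is the second part of Condition 5.

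All conditions of HMM therefore hold, and the right side of (1) is $O(h^2\log n)$. But $\widehat m$ is constant on intervals of length $h$, so $\|\widehat m-m^0\|_1\ge h/4$. Thus (1) fails.

The term is lost at the end of Section 4.3 of HMM. The decomposition $\Delta_{3,t}+\Delta_{4,t}$ given there omits the difference between $m^0_t$ and its own leaf averages.

### B.2 The Grid Condition

Equation (4) of HMM and their operators $\widehat\Psi^s_t$ rest on the identity
$$\Pi^s_tg=\int\widehat q^{\,s}_{t,t'}\,g\,dx_{t'\setminus t},\qquad g\in\mathcal G^s_{t'}.\tag{7}$$
Assume Condition 7a, so that the kernels are positive. Suppose that (7) holds for all pairs of types and all $s\ge S-J'$. We show that Condition G follows.

Let $k\in t$, and let leaves $\mathcal I,\mathcal I'$ of types $\{k\},t$ intersect. Apply (7) to the pair $(t,\{k\})$ and $g=\mathbf 1_{\mathcal I}$. The left side is constant on $\mathcal I'$ and the right side is positive exactly on $\mathcal I$, so $\mathcal I'\subseteq\mathcal I$. The pair $(\{k\},t)$ with $g=\mathbf 1_{\mathcal I'}$ shows in the same way that the $k$th side of $\mathcal I'$ contains that of $\mathcal I$. So the leaves are products of one-dimensional leaves at each of these steps. For $r\ge2$, splitting leaves of a single type destroys this property. Hence no split occurs after step $S-J'$.

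We now show that Theorems 3.1 and 3.2 fail without Condition G. Let $d=r=2$, let $1/h$ be an even integer with $h\asymp n^{-1/6}$, and put $a=\frac12+h^{3/2}$. Grow each tree as follows.

1. Split type $\{1\}$ at $a$.
2. Refine type $\{1,2\}$ to the regular grid of mesh $h$.
3. Refine type $\{2\}$ to the regular grid of mesh $h$.
4. Refine type $\{1\}$ to the regular grid of mesh $h$, with the knot $\frac12$ replaced by $a$.
5. Cycle through the types for $J'$ steps without splitting.

Every box of the common refinement has area at least $h^{5/2}$. By Bernstein's inequality, all histograms are uniformly within $o(n^{-1/4})$ of $1$. So Conditions 2–8 hold with $\delta=2h$ and all other sequences equal to $n^{-1/4}$. Also $\sqrt{S/n}\asymp h^2$.

Let $F=\{\frac12<x_1\le a\}$, so that $\|\mathbf 1_F\|=h^{3/4}$. If $1\in t$, then $\Pi_t\mathbf 1_F$ is at most $Ch^{1/2}$ and is supported on a strip of width at most $2h$. Otherwise it is at most $Ch^{3/2}$. In both cases its norms $\|\cdot\|$ and $\|\cdot\|_n$ are at most $Ch$.

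After stage 1 the fit is $\alpha+\beta\mathbf 1_{\{x_1>a\}}$, where $\beta\to\frac12$ in probability. Consecutive steps of one type act like a single update with the last partition. So after stage 2 the error $m^0-\widehat m^s$ equals
$$(I-\Pi_{\{1,2\}})(m^0+\beta\mathbf 1_F)=\beta\mathbf 1_F+\rho^0,\qquad\|\rho^0\|+\|\rho^0\|_n\le Ch.$$

The remaining stages amount to $J'+2$ updates with final partitions. After the $j$th of them, of type $t$, the error is $\beta\mathbf 1_F+\rho^j$ with $\rho^j=(I-\Pi_t)\rho^{j-1}-\beta\Pi_t\mathbf 1_F$. Hence $\|\rho^j\|_n\le C(j+1)h$. The increment $\rho^j-\rho^{j-1}$ lies in $\mathcal G_t$, on which the two norms are equivalent. Summing the increments gives
$$\|m^0-\widehat m-\beta\mathbf 1_F\|\le Ch(\log n)^4.$$

Each tree therefore has $L_2$ error of order $h^{3/4}$, whereas Theorem 4.1 of HMM asserts $O_P(h)$. Moreover $|B_n|\le h$, so integration over $F$ gives
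$$\|\widehat m-m^0-B_n\|_1\ge\beta h^{3/2}-Ch^{7/4}(\log n)^4.$$
This is of larger order than $\delta^2+\sqrt{S/n}\asymp h^2$.
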